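# The Cost of Removing the Bias from Capsule Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A capsule network scores a class by the length of an output vector. With routing-by-agreement and no bias terms, this score is an even function of the input, and biases were proposed to lift that restriction. We ask what the biases are worth when they are not needed. Suppose that the score of a biased network with description length $n$ can be approximated without biases. How many parameters does this take? The answer depends on the parity of the output capsule's dimension $d\ge2$. For even $d$, the worst-case cost is $2^{\Theta(n)}$. For odd $d$ it is at least doubly exponential, and the recent Diophantine definition of $\mathbb Z$ in $\mathbb Q$ implies that it outgrows every computable function. The lower bounds hold in fixed input dimension, against networks of any depth with arbitrary real weights.

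## 1 Introduction

Capsule networks [1] pass vectors from layer to layer. *Routing-by-agreement* (RBA) decides how much each lower vector contributes to each upper one. The length of an output vector, called its *activation*, is the score of a class. Peer, Stabinger and Rodríguez-Sánchez [2] proved that negating the input of a bias-free RBA network negates every capsule, so that activations are even functions. They added a bias to break this symmetry. In their experiments it also helped on image data, where no input has to be distinguished from its negative.

This suggests a quantitative question. If a biased network computes an activation that bias-free networks can approximate, can a *small* bias-free network approximate it?

For an ordinary network, imposing sign symmetry costs a factor of two, since one can average the outputs at $x$ and $-x$. A bias-free capsule network has more to do. Its activation is the length of an odd vector field, so it must compute a consistent direction wherever the activation is positive. A biased network can keep that direction constant. We show that the direction can be far harder to compute than the activation.

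Let $P(n)$ be the worst-case number of parameters needed to replace a biased network of length $n$ whose bias can be removed. Section 3.1 gives the exact definition. The contributions of this paper are:

- For every even output dimension $d$, including the value $16$ used in [1], we prove $P(n)=2^{\Theta(n)}$.
- For every odd $d\ge3$, we prove $P(n)\ge2^{2^{\Omega(n)}}$. Using a recent preprint of Bhargava and Burungale [3], we show that $P$ eventually exceeds every computable function.
- For odd $d$, we show that one extra coordinate in the output capsule reduces the cost to $2^{O(n)}$.

Section 2 discusses related work. Section 3 proves the lower bounds, and Section 4 gives the construction that matches them for even $d$. Section 5 discusses the scope of the results.

## 2 Related Work

RBA is due to Sabour, Frosst and Hinton [1]. The closest work on capsules is [2], which proves the symmetry but gives no size bounds. We know of no earlier bound on the cost of removing its bias. For other architectures, symmetry is often cheap. Siegel et al. [4] obtain approximation rates for equivariant networks that match those of unconstrained ones, and Bhattacharyya [5] imposes permutation invariance on Boolean set inputs with nearly linear additive overhead. Zweig and Bruna [6] prove an exponential separation between two permutation-invariant architectures. In our setting the group has two elements and the input dimension is fixed.

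Parity dichotomies are known in computational topology. Čadek et al. [7] proved that the extension problem for maps into even-dimensional spheres is undecidable, and we use their encoding of quadratic equations by Whitehead products. Vokřínek [8] proved decidability for odd-dimensional spheres, also for equivariant maps, without a complexity bound. Lemma 8 is a quantitative form of his reduction to finitely many candidates. Our upper bound needs more than a decision procedure: it constructs an equivariant map that a polynomial-size circuit can evaluate. It uses the minimal complexes of Eilenberg and Zilber [9] and the rounding of cochains on subdivisions from Chambers et al. [10].

Several tools come from the study of networks and circuits. Telgarsky [11] used iterated folding to create exponentially many oscillations. Karpinski and Macintyre [12] applied Khovanskii's bounds [13] to networks. Averaging away the errors of digit extraction appears in [14], and our averaging over signs resembles the weighted frames of [15].

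## 3 Lower bounds for bias-free networks

In this section we construct small biased networks whose bias-free replacements must have enormous topological degree.

### 3.1 Notation

Fix an output dimension $d\ge2$, an input dimension $m\ge4d$, a number $r\ge1$ of routing iterations, and a tolerance $0<\varepsilon\le1/3$. All constants may depend on these. Put $k=d-1$ and $\Omega=[-1,1]^m$. The squashing function

$$\operatorname{sq}(s)=\frac{\|s\|\,s}{1+\|s\|^2}$$

is odd, $C^1$ and $1$-Lipschitz. It is a homeomorphism onto the open unit ball.

> **Algorithm 1 (RBA layer, with the bias of [2]).** Given capsules $u_1,\dots,u_I$, set $\hat u_{j|i}=W_{ij}u_i$ and $b_{ij}=0$ for $j=1,\dots,J$. Repeat the following steps $r$ times and return $v_1,\dots,v_J$.
>
> 1. $c_{ij}\leftarrow\exp(b_{ij})/\sum_l\exp(b_{il})$
> 2. $s_j\leftarrow\sum_i c_{ij}\hat u_{j|i}+\beta_j$
> 3. $v_j\leftarrow\operatorname{sq}(s_j)$
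> 4. $b_{ij}\leftarrow b_{ij}+v_j\cdot\hat u_{j|i}$

A *network* $N:\Omega\to\mathbb R^d$ is a composition of such layers. Its inputs are $m$ scalar capsules, and its last layer is one capsule of dimension $d$. Depth, widths and hidden capsule dimensions are arbitrary. Its activation is $a_N=\|N\|$. It is *bias-free* if all $\beta_j$ vanish, and then $N(-x)=-N(x)$ by [2].

The *size* of $N$ is its number of scalar parameters, including zeros. Its *length* is

$$\ell(N)=\sum_p\log_2(2+|p|),$$

where $p$ runs over those parameters. For bounded parameters, size and length are proportional.

Call $N$ *removable* if $\|a_N-a_{N'}\|_\infty\le\varepsilon$ for some bias-free $N'$. Define $P(n)$ as the least $w$ such that every removable $N$ with $\ell(N)\le n$ has a bias-free $N'$ of size at most $w$ with

$$\|a_N-a_{N'}\|_\infty\le2\varepsilon.$$

**Lemma 1.** *The activation $a_N$ is $2^{O(\ell(N))}$-Lipschitz, and $P(n)$ is finite.*

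*Proof.* A layer of length $\lambda$ has $O(\lambda)$ neurons and weights of absolute value at most $2^\lambda$. Its inputs lie in unit balls, so its predictions $\hat u_{j|i}$ have norm $2^{O(\lambda)}$. Softmax and squashing are bounded and $1$-Lipschitz. Each of the $4r$ steps therefore increases Lipschitz bounds by a factor of at most $2^{O(\lambda)}$. Multiplying over the layers gives the first claim.

By Arzelà–Ascoli, the removable activations of length at most $n$ contain a finite $\varepsilon$-net. Choose a bias-free approximation for each member of this net. ∎

### 3.2 Simulation by capsule layers

Let $q(t)=t|t|$, applied coordinatewise. A *$q$-layer* is a map $w\mapsto q(Aw+\beta)$. A *$q$-network* is a composition of $q$-layers followed by an affine map.

**Lemma 2.** *Given a $q$-layer with $J$ outputs and scales $\lambda_i>0$, form the layer of scalar capsules with weights $W_{ij}=J\eta A_{ji}/\lambda_i$ and biases $\eta\beta_j$. On inputs $u_i=\lambda_iw_i$, its output satisfies*

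$$v/\eta^2\longrightarrow q(Aw+\beta)\qquad(\eta\to0),$$

*uniformly for bounded $w$ and independently of the scales.*

*Proof.* All predictions are $O(\eta)$ and $|v_j|<1$. Hence, in every iteration, $b_{ij}=O(\eta)$ and $c_{ij}=(1+O(\eta))/J$. It follows that $s_j=\eta(Aw+\beta)_j+O(\eta^2)$. Finally, $v_j=q(s_j)/(1+s_j^2)$. ∎

Such layers can be chained by storing hidden values at scale $\eta^2$. A layer with one output capsule has trivial routing. Thus, for any $q$-network $K$, capsule networks of the same shape approximate $\operatorname{sq}\circ K$.

We also use an exact property. Suppose that the inputs and outputs of a layer are divided into *tracks*, with zero weights between different tracks. The logits between tracks then stay zero. The outputs of a track therefore depend only on its own inputs, its own parameters and $J$.

The next lemma shows that a bias saves little once an odd vector field has been specified.

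**Lemma 3.** *Let $H:\Omega\to\mathbb R^d$ be continuous and odd, with $\|H\|\le B$, and let $0<\zeta<1$. Suppose that a Boolean circuit with $s$ gates, given $y\in\Omega\cap2^{-T}\mathbb Z^m$, outputs a fixed-point vector within $\zeta$ of $H(x)$ for every $x\in\Omega$ with $\|x-y\|_\infty\le2^{1-T}$. Then a bias-free network of size $O_{B,\zeta}((s+T)^{O(1)})$ approximates $\operatorname{sq}\circ H$ within $4\zeta$.*

*In particular, every continuous odd map from $\Omega$ to the closed unit ball is a uniform limit of bias-free networks.*

*Proof.* Put $\psi=q\circ q$.

*Step 1: a network with biases.* We construct a $q$-network $K$ of polynomial size and a constant $B'=O(B+1)$ such that

$$\|K\|\le B'\text{ on }\mathbb R^m,\qquad \|K(\psi(x))-H(x)\|\le2\zeta\text{ on }\Omega.\tag{1}$$

The function

$$\operatorname{st}(t)=\tfrac12\bigl(q(t+1)-2q(t)+q(t-1)\bigr)$$

takes values in $[-1,1]$ and equals $\operatorname{sign}t$ for $|t|\ge1$. It implements Boolean gates exactly on bits $\pm1$. Values with $|t|\le C$ can be carried to the next layer because $q(C+t)-q(C-t)=4Ct$.

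Let $T'=4T+6$. Binary search with comparisons $\operatorname{st}(\Lambda\,\cdot)$ extracts $T'$ fractional digits of any number in $[-2,2]$ whose distance from $2^{-T'}\mathbb Z$ is at least $1/\Lambda$. Suppose that $p$ is within $2^{-T'}$ of $\psi(x)$ in each coordinate. Since $|\psi^{-1}(a)-\psi^{-1}(b)|\le2|a-b|^{1/4}$, a polynomial-size circuit computes from the digits of $p$ a grid point $y\in\Omega$ within $2^{1-T}$ of $x$. Apply the given circuit to $y$.

Pass the output bits through $\operatorname{st}$ and decode them by an affine map, omitting unnecessary leading digits. The result is bounded by some $B'=O(B+1)$ on every input, even when digit extraction fails.

Let $n_0=\lceil m(B+B')/\zeta\rceil$. Define $K(p)$ by averaging this construction over the inputs

$$p+j2^{-T'}n_0^{-1}(1,\dots,1),\qquad j=1,\dots,n_0.$$

For large $\Lambda$ and $p=\psi(x)$, each coordinate causes a failure for at most one $j$. At most $m$ copies fail, which gives (1).

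*Step 2: replacing the biases by an input.* Add an input $h$, and let one neuron in layer $l$ hold the iterate $q^{\circ l}(h)$. Replace each bias by the same multiple of the extra neuron in the preceding layer. Since $q(ab)=q(a)q(b)$, the resulting bias-free $q$-network computes

$$\widehat K(h,p)=q^{\circ D}(h)\,K(p/h)\qquad(h\ne0),$$

where $D$ is the number of $q$-layers. It is bounded by $B'$ for $|h|\le1$. As $H$ is odd, both vectors $\widehat K(\pm1,\psi(x))$ are within $2\zeta$ of $H(x)$.

Also $H(0)=0$, so $\|\widehat K(h,0)\|\le2\zeta$ for $|h|\le1$. On some open neighbourhood of $0$, therefore, $\widehat K(h,\psi(x))$ is within $3\zeta$ of $H(x)$ for *all* $|h|\le1$.

*Step 3: producing the signs.* Choose linear forms $\varphi_1,\dots,\varphi_{n_0}$, any $m$ of which are independent. By compactness, there is $\kappa>0$ such that, outside that neighbourhood, fewer than $m$ forms satisfy $|\varphi_j(x)|<\kappa$.

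The first capsule layer uses Lemma 2 to compute $q(x)$ and all $q(\varphi_j(x))$ at scale $\eta^2$. The second layer has separate tracks. One turns $q(x)$ into $\psi(x)$. Each other track connects the capsule for $q(\varphi_j(x))$ to a single capsule $h_j$, with weight $\eta^{-3}$. The logit of this connection is nonnegative and its competitors are zero, so its coupling is at least $1/J$. Thus $h_j\to\operatorname{sign}\varphi_j(x)$ uniformly where $|\varphi_j(x)|\ge\kappa$.

The remaining layers simulate $n_0^{-1}\sum_j\widehat K(h_j,\psi(x))$ and squash it. As $\eta\to0$, the error has limit superior at most $3\zeta$ near $0$, and at most $2\zeta+m(B+B')/n_0\le3\zeta$ elsewhere. Both bounds are uniform, so a small $\eta$ suffices.

For the last claim, shrink the given map slightly, apply $\operatorname{sq}^{-1}$, and use a lookup table as the circuit. ∎

### 3.3 Forcing large degrees

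If $N$ has no zero on an oriented $k$-sphere, its *degree* there means the degree of $N/\|N\|$. We use Khovanskii's bound in the following form [13; 16, Corollary 3.3]. The common real zero set of polynomials of bounded degree in $z_1,\dots,z_p,\exp z_1,\dots,\exp z_p$ has at most $2^{O(p^2)}$ connected components, whatever their coefficients.

**Lemma 4.** *Let $\Sigma\subset\Omega$ be a $k$-sphere triangulated by $b$ straight $k$-simplices. If a network of size $w$ has no zero on $\Sigma$, its degree there has absolute value at most $b\,2^{O(w^2)}$.*

*Proof.* The network is $C^1$. By Sard's theorem, some $\xi\in S^k$ is a regular value of $N/\|N\|$ on every open $k$-simplex and is not attained on the $(k-1)$-skeleton. Its preimage is finite, and the number of preimages bounds the degree.

On a simplex with vertices $p_i$, write $x=\sum\lambda_i^2p_i$ with $\sum\lambda_i^2=1$. Introduce an unknown for every intermediate value of Algorithm 1. Express softmax and squashing by

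$$c_{ij}\sum_l\exp b_{il}=\exp b_{ij},\qquad \nu^4=\|s\|^2,\qquad(1+\nu^4)v=\nu^2s,$$

and add $N(x)=\mu^2\xi$. This system has bounded degree and $O(w)$ unknowns. Its solution set is finite and projects onto the preimage of $\xi$ in the simplex. Apply Khovanskii's bound. ∎

Next we show that a biased network can repeat a fixed pattern exponentially often. Write inputs as $(y,t)\in[-1,1]^{m-1}\times[-1,1]$.

**Lemma 5.** *Let $\Phi:\mathbb R^{m-1}\times\mathbb R\to[0,1]$ be continuous and $2$-periodic in its last variable. For every $n\ge1$ there are a network $N_n$ of length $O_\Phi(n)$ and a continuous even function $\theta:[-1,1]\to\mathbb R$ such that*

$$\theta(1)-\theta(0)\ge2^n,\qquad |a_{N_n}(y,t)-\Phi(y,\theta(t))|\le\varepsilon/2.$$

*Proof.* Since $q$ is continuous and not a polynomial, one $q$-layer followed by an affine map approximates any continuous map on a compact set [17]. So do two $q$-layers, because $q$ is a homeomorphism.

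Choose $\zeta\le1/10$ so that moving $y\in[-1,1]^{m-1}$ by at most $2\zeta$ per coordinate changes $\Phi$ by at most $\varepsilon/4$. Let $g:\mathbb R\to\mathbb R$ be continuous and nondecreasing, and equal to $j\zeta$ within distance $\zeta/4$ of $j\zeta$ for every integer $j$. Identify $\mathbb R^2$ with $\mathbb C$. We use three blocks, each with two separate tracks:

| Block | First track | Second track |
|---|---|---|
| A | $y\mapsto y$ | $t\mapsto\chi=q(q(1+t)+q(1-t))$ |
| B | $y\mapsto y$ | $\chi\mapsto z=\exp(i\pi\chi/6)$ |
| C | $y\mapsto g(y)$, coordinatewise | $z\mapsto z^2/\lvert z\rvert^2$ |

Take the domains $y\in[-2,2]^{m-1}$, $|t|\le1$, $3\le\chi\le17$ and $1/2\le|z|\le3/2$. Use Lemma 2 to implement each block within $\zeta/8$ per coordinate. A fourth block, ending in the output capsule, has activation within $\varepsilon/4$ of $\Phi(y,\arg z/\pi)$. One small $\eta$ serves all four blocks.

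Let $N_n$ consist of A, B, $n$ copies of C, and the fourth block. Its length is $O_\Phi(n)$.

Suppose that a coordinate of $y$ starts in $[j\zeta,(j+1)\zeta]$. After A and B it lies in

$$[j\zeta-\zeta/4,\ (j+1)\zeta+\zeta/4],$$

and each copy of C preserves this interval. Its total drift is therefore below $2\zeta$.

The second track is exactly independent of $y$. It is also exactly even in $t$: in block A, negating $t$ exchanges two capsules with equal outgoing weights. Let $z_j(t)$ be its value after $j$ copies of C. This value stays within $0.02$ of the unit circle, so $\arg z_j/\pi$ has a continuous even lift $\theta_j$.

Put $D_j=\theta_j(1)-\theta_j(0)$. The ideal values of $\chi$ at $0$ and $1$ are $4$ and $16$, so $D_0\ge3/2$. The continuous function $\theta_{j+1}-2\theta_j$ stays within $1/4$ of one even integer. Hence $D_{j+1}\ge2D_j-1/2$, and $D_n\ge2^n$. Take $\theta=\theta_n$. ∎

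The repeated pattern will impose equations on degrees. Consider a finite system of homogeneous equations with integer coefficients, in variables $e,x,x'$ and possibly others. Call it *admissible* if every equation is linear, or if $d$ is odd and every equation is linear or quadratic.

Let $R:\mathbb Q\to\mathbb Q$ map $\mathbb N=\{0,1,\dots\}$ into itself. The system *realizes* $R$ if:

- every integer solution with $e$ odd satisfies $x'/e=R(x/e)$;
- for every $x\in\mathbb N$, some integer solution begins with $(1,x,R(x))$.

**Lemma 6.** *Suppose that an admissible system realizes $R$. There are removable networks $N_n$ of length $O(n)$ with the following property. If a bias-free network of size $w$ approximates $a_{N_n}$ within $1-\varepsilon$, then there are integers $e,x,x^*,M$ with*

$$e\text{ odd},\qquad M\ge2^n,\qquad x^*/e=R^{\circ M}(x/e),\qquad |e|,|x^*|\le2^{O(w^2)}.$$

*The constants may depend on the system.*

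*Proof.* *Step 1: encoding the equations.* Following [7], take a wedge of oriented $k$-spheres, one for each variable, with homotopy classes $\iota_i$. For a linear equation $\sum a_ix_i=0$, attach a cell along $\sum a_i\iota_i$. For a quadratic equation $\sum a_{ij}x_ix_j=0$, attach a cell along the sum of Whitehead products $\sum a_{ij}[\iota_i,\iota_j]$.

A map from the wedge to $S^k$ with degrees $x_i$ sends these classes to

$$\Bigl(\sum a_ix_i\Bigr)\iota\qquad\text{and}\qquad\Bigl(\sum a_{ij}x_ix_j\Bigr)[\iota,\iota].$$

For even $k$, the class $[\iota,\iota]\in\pi_{2k-1}(S^k)$ has infinite order. Thus the map extends over all cells exactly when its degrees solve the system. Simplicial mapping cones [18, proof of Theorem 2C.5] give a finite simplicial complex of dimension at most $2k$ with the same property.

Take two such complexes $Y_0,Y_1$ that share a wedge $\Sigma\vee\Sigma_0\vee\Sigma_1$. In $Y_i$, let the spheres $\Sigma,\Sigma_{1-i},\Sigma_i$ represent $e,x,x'$, respectively. Take $\Sigma$ to be the boundary of a cross-polytope, and put $Y=Y_0\cup Y_1$.

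Subdivide $Y$ barycentrically and glue on a second copy along the antipodal map of $\Sigma$. Exchanging the copies is a free simplicial involution. Send its vertex pairs to vectors $\pm p_1,\pm p_2,\dots$ in $[-1,1]^{m-1}$, with any $4k+2$ of the $p_i$ linearly independent. This is possible because $4k+2\le m-1$. Every point involves at most $2k+1$ of the $p_i$, so the linear extension is injective. We may therefore regard $Y$ as a polyhedron in that cube, with $0\notin Y$ and $Y\cap(-Y)=\Sigma$.

*Step 2: the biased network.* Read the subscripts of $Y_j$ and $\Sigma_j$ modulo $2$. Let $Z$ be the union of

$$\bigcup_{j\in\mathbb Z}\Bigl((Y_j\times\{j\})\ \cup\ \bigl((\Sigma\cup\Sigma_j)\times[j,j+1]\bigr)\Bigr)\tag{2}$$

and its image under $y\mapsto-y$.

Negation of $y$ and translation of the height by $2$ generate a free, properly discontinuous action away from $y=0$. The quotient of $Z$ is a compact polyhedron, so it is a strong deformation retract of a neighbourhood. Lifting gives an invariant neighbourhood of $Z$ and an equivariant retraction $\operatorname{pr}$ onto $Z$. Choose an invariant continuous $\Phi$ with values in $[0,1]$, equal to $1$ on $Z$, whose support lies in this neighbourhood and is compact modulo the action. Let $N_n$ and $\theta$ be given by Lemma 5.

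*Step 3: removability.* Over any bounded range of heights, $Z$ has a map $F$ to $S^k$ that is odd in $y$. To construct it, start a sequence $\rho_j=R(\rho_{j-1})$ at $0$ below that range. Map $\Sigma$ by an odd homeomorphism of degree $1$ at all heights. Map $\Sigma_j\times[j,j+1]$ with degree $\rho_j$, independently of height and compatibly at the wedge point. Step 1 extends this map over every $Y_j\times\{j\}$. Extend it to the reflected copy by oddness.

For a sufficiently large range of heights, the formula

$$G(y,t)=\Phi(y,\theta(t))\,F\bigl(\operatorname{pr}(y,\theta(t))\bigr),$$

with $G=0$ where $\Phi=0$, defines a continuous map on $\Omega$. It is odd because $\theta$ is even, and its norm is $\Phi(y,\theta(t))$. Lemma 3 approximates it within $\varepsilon/2$. Hence $N_n$ is removable.

*Step 4: degrees of a replacement.* Let $N'$ be bias-free, with activation error at most $1-\varepsilon$. It is nonzero whenever $(y,\theta(t))\in Z$. Its degree $e$ on $\Sigma\times\{t\}$ is therefore defined for every $t$ and independent of $t$. At $t=0$ the map is odd in $y$, so $e$ is odd by Borsuk's theorem [18, Proposition 2B.6].

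Let $T_j=\{t\in[0,1]:j\le\theta(t)\le j+1\}$. For $t\in T_j$, let $\rho_j(t)$ be the degree of $N'$ on $\Sigma_j\times\{t\}$, divided by $e$. This is locally constant on $T_j$. If $t\in T_{j-1}\cap T_j$, then $N'$ has no zero on $Y_j\times\{t\}$, so

$$\rho_j(t)=R(\rho_{j-1}(t)).$$

Put $j^*=\lfloor\max_{[0,1]}\theta\rfloor$. The functions $R^{\circ(j^*-j)}(\rho_j(t))$ agree on the overlaps of a finite closed cover of $[0,1]$. Together they form a locally constant function, which must be constant. Comparing its values at $0$ and at a maximizer of $\theta$ gives

$$x^*/e=R^{\circ M}(x/e),\qquad M=j^*-\lfloor\theta(0)\rfloor\ge2^n.$$

Both $e$ and $x^*$ are degrees on translates of fixed triangulated spheres. Lemma 4 bounds them. ∎

Only part (c) of the next theorem uses the following result. It is from a 2026 preprint, which followed OpenAI's announced solution of Hilbert's tenth problem over $\mathbb Q$ [19].

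> **Bhargava–Burungale [3, Theorem A].** The set $\mathbb Z$ is a coordinate projection of the set of rational solutions of a finite system of polynomial equations over $\mathbb Q$.

**Theorem 1.**

*(a) For every $d\ge2$, $P(n)\ge2^{\Omega(n)}$.*

*(b) For odd $d\ge3$, $P(n)\ge2^{2^{\Omega(n)}}$.*

*(c) For odd $d\ge3$ and every computable $h:\mathbb N\to\mathbb N$, we have $P(n)>h(n)$ for all large $n$.*

*These bounds remain true if the replacement is allowed error $1-\varepsilon$.*

*Proof.* We apply Lemma 6 to three systems.

(a) The equation $x'=3x+e$ realizes $R(\rho)=3\rho+1$. The lemma gives

$$2x^*+e=3^M(2x+e).$$

The integer $2x+e$ is odd and hence nonzero. Thus $3^{2^n}\le2^{O(w^2)}$, so $w=\Omega(2^{n/2})$ for a network of length $O(n)$.

(b) The equation $ex'=x^2+e^2$ realizes $R(\rho)=\rho^2+1$. Two iterations give a value of at least $2$, and every further iteration at least squares it. Hence $|x^*|\ge2^{2^{M-2}}$, and $w^2=\Omega(2^{2^n})$.

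(c) Choose a computable increasing $R:\mathbb N\to\mathbb N$ with $R(j)>j$ and $R(j)\ge2^{(h(j)+j)^3}$. Set $R=0$ on $\mathbb Q\setminus\mathbb N$. Every computably enumerable set is Diophantine over $\mathbb Z$ [20]. By [3], the graph of $R|_{\mathbb N}$ is therefore the projection of the rational solutions of a polynomial system.

Introduce variables for products to make the system quadratic, clear denominators, and homogenize with a variable $z_0$. Let $z/z_0$ and $z'/z_0$ be the coordinates of the graph. Add the equations

$$xz_0=ez,\qquad x'z_0=ez',\qquad z_0^2=e^2+a_1^2+a_2^2+a_3^2+a_4^2.$$

If $e$ is odd, then $z_0\ne0$, and so $x'/e=R(x/e)$. Conversely, a rational solution gives an integer solution with $e=1$: take a common denominator as $z_0$ and apply Lagrange's four-square theorem. The system thus realizes $R$.

For a large length budget $\lambda$, use Lemma 6 with $n=\Omega(\lambda)$. Then $M-2\ge\lambda$, and

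$$2^{O(w^2)}\ge|x^*|\ge R(M-2)\ge R(\lambda)\ge2^{(h(\lambda)+\lambda)^3}.$$

This forces $w>h(\lambda)$ for all large $\lambda$. ∎

## 4 Removing the bias in even dimension

In this section $d$ is even, so $k$ is odd. By the proof of Theorem 1(a), a replacement may need a degree that is doubly exponential in $n$. Tabulating its values on a grid would therefore be too expensive. We instead construct its direction by repeated subdivision, with few distinct pieces at each scale.

We use two theorems of Serre [21, 22] for odd $k$. Let $u$ generate $H^k(S^k;\mathbb Z)$.

- The group $\pi_j(S^k)$ is finite for $j\ne k$.
- For a finite complex $X$ and $z\in H^k(X;\mathbb Z)$, some positive multiple of $z$ equals $G^*u$ for a map $G:X\to S^k$.

### 4.1 Tiles and charges

All complexes below are finite, have dimension at most $m$, and have compatible vertex orders on their simplices. A complex is *symmetric* if it has a free, order-preserving simplicial involution. We write $|c|$ for the maximum norm of a cochain and $\delta$ for the coboundary.

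Add an integer singular cocycle representing $u$ to its pullback under negation. Since $k$ is odd, the result $\omega$ is an invariant cocycle representing $2u$. The *charge* of a map $F:X\to S^k$ is the simplicial $k$-cocycle

$$c_F(\sigma)=\omega(F|_\sigma).$$

It represents $2F^*u$ and is invariant when $F$ is odd.

We define *tiles* inductively, as in [9]. The $0$-tiles are two antipodal points. For $1\le j\le m$, consider the maps $\Delta^j\to S^k$ whose facets are tiles. Choose one Lipschitz representative of each homotopy class relative to the boundary, and call it a $j$-tile. Such representatives exist by Lipschitz approximation relative to the boundary. Negation acts freely on these classes, so we can make the set of tiles closed under negation. A *tiling* is a map whose restriction to every simplex is a tile.

**Lemma 7.**

*(i) Only $O(1)$ tiles have any prescribed charge. In particular, there are finitely many tiles of dimension below $k$.*

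*(ii) A map $X\to S^k$ that is a tiling on a subcomplex $A$ is homotopic relative to $A$ to a tiling.*

*(iii) Let $F$ be a tiling and $b$ a real $(k-1)$-cochain vanishing on $A$. Then $F$ is homotopic relative to $A$ to a tiling $F'$ with $|c_{F'}-c_F-\delta b|\le k+1$.*

*If $X$ is symmetric, $A$ is empty, the given map is odd and $b$ is invariant, the resulting tilings can be chosen odd.*

*Proof.* (i) Use induction on the dimension $j$. For $j\ne k$, at most $|\pi_j(S^k)|$ tiles have a given boundary. Two $k$-tiles with the same boundary form a sphere, and their charges differ by twice its degree. If their charges agree, they are homotopic relative to the boundary and hence equal.

(ii) In order of increasing dimension, homotope each simplex outside $A$ to a tile, using the homotopy extension property.

(iii) Choose an integer cochain $b'$ vanishing on $A$ with $|b-2b'|\le1$. Define a homotopy that is stationary on $A$ and on the $(k-2)$-skeleton. On each remaining $(k-1)$-simplex $\sigma$, let it return to the original map and differ from the stationary homotopy by an element of degree $b'(\sigma)$ in $\pi_k(S^k)$.

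Extend this homotopy to $X$, and apply (ii) relative to $A$ and the $(k-1)$-skeleton. The cocycle $\omega$ vanishes on the boundary of the prism over each $k$-simplex. With the appropriate orientation convention, the charge therefore changes by $2\delta b'$. This is within $k+1$ of $\delta b$.

In the symmetric case, make each choice for one simplex of each pair and negate it for the other. ∎

**Lemma 8.** *If a symmetric complex with $V$ simplices has an odd map to $S^k$, then it has an odd tiling $F_0$ with $|c_{F_0}|\le2^{O(V)}$.*

*Proof.* Apply Serre's second theorem to the $m$-skeleton of a model of $K(\mathbb Z,k)$ with finite skeleta. By cellular approximation, the resulting multiplier $M$ works for every class on every complex of dimension at most $m$.

Let $F$ be an odd tiling of the given complex $X$. Invariant cocycles on $X$ are cocycles on the quotient $X/\pm$. They form the kernel of an integer matrix with at most $V$ columns and rows of bounded norm. By Cramer's rule and Hadamard's inequality, its real kernel has a basis of integer vectors with entries $2^{O(V)}$. Rounding coordinates in this basis gives an invariant integer cocycle $z$ with

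$$|c_F-4Mz|\le2^{O(V)}.$$

Pulling back from $X/\pm$, we obtain an even map $G:X\to S^k$ with $G^*u=\pm M[z]$, for whichever sign we choose.

Let $\operatorname{Ref}_y$ be reflection in $y^\perp$, fix $y_0\in S^k$, and put

$$\mu(y,v)=\operatorname{Ref}_y\operatorname{Ref}_{y_0}v.$$

In $v$, this map is odd and has degree $1$. In $y$, it has degree $\pm2$. Indeed, the even map $y\mapsto\operatorname{Ref}_yv$ takes the regular value $-v$ exactly at $\pm v$, and negation preserves the orientation of $S^k$.

Consequently $x\mapsto\mu(G(x),F(x))$ is odd and pulls $u$ back to $F^*u\pm2G^*u$. Choose the sign so that its charge is cohomologous to $c_F-4Mz$. Make it an odd tiling by Lemma 7(ii). The difference between the two cocycles is invariant, so averaging shows that it is the coboundary of an invariant real cochain. Lemma 7(iii) now gives an odd tiling whose charge is within $k+1$ of $c_F-4Mz$. ∎

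### 4.2 A subdivision rule

Identify $\Delta^j$ with $\{1\ge t_1\ge\dots\ge t_j\ge0\}$. Its *edgewise subdivision* $\operatorname{sd}\Delta^j$ consists of the $2^j$ simplices $(a+\Pi\Delta^j)/2$ that it contains, where $a\in\{0,1\}^j$ and $\Pi$ permutes coordinates [23]. Their vertices are ordered coordinatewise. This subdivision is compatible with ordered faces. It therefore defines $\operatorname{sd}X$, which is symmetric if $X$ is.

Every real $k$-cocycle $c$ on $\Delta^j$ is obtained by integrating a unique constant $k$-form. To see this, note that both are freely determined by their values on the $k$-faces containing the first vertex. Let $Uc$ be the cocycle obtained by integrating that form over the $k$-simplices of $\operatorname{sd}\Delta^j$. The linear operator $U$ commutes with restriction to faces, so it is defined on every complex.

The iterate $U^tc$ integrates the same forms. Each $k$-simplex of $\operatorname{sd}^t\Delta^j$ is a translate of $2^{-t}$ times one of $O(1)$ fixed simplices. Hence, on a complex with $V$ simplices,

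$$|U^tc|\le C2^{-kt}|c|,\qquad U^tc\text{ takes at most }CV\text{ values},\tag{3}$$

where $C$ is independent of the complex and of $t$.

**Lemma 9.** *There is a rule assigning to each $j$-tile $\tau$ a tiling $\operatorname{Sub}\tau$ of $\operatorname{sd}\Delta^j$. It commutes with negation and with restriction to faces, and*

$$|c_{\operatorname{Sub}\tau}-Uc_\tau|=O(1)$$

*uniformly over all tiles.*

*Proof.* We construct the rule by induction on $j$, together with homotopies from $\tau$ to $\operatorname{Sub}\tau$ that are compatible with faces and negation. The $0$-tiles stay fixed. In higher dimensions we treat one tile from each pair $\pm\tau$ and negate the result.

The homotopies already chosen on the facets form a homotopy on $\partial\Delta^j$. Extend it over $\Delta^j$, starting at $\tau$. Lemma 7(ii) then gives a tiling $F$ of $\operatorname{sd}\Delta^j$ with the required boundary. Put $\xi=c_F-Uc_\tau$.

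Let $E_j$ be the space of real $k$-cocycles on $\operatorname{sd}\Delta^j$, modulo coboundaries of cochains that vanish on the boundary. This is a fixed finite-dimensional space. We claim that the class of $\xi$ in $E_j$ is bounded independently of $\tau$.

If $j\ne k$, then $H^k(\Delta^j,\partial\Delta^j;\mathbb R)=0$, so restriction to the boundary is injective on $E_j$. The restriction of $\xi$ is bounded by induction, which proves the claim.

If $j=k$, summation over the coherently oriented $k$-simplices is injective on $E_j$. The sum of $\xi$ is the total charge of $F$ minus $\omega(\tau)$. In $\Delta^k\times[0,1]$, the subdivided top minus the undivided bottom equals a boundary plus a fixed singular chain in $\partial\Delta^k\times[0,1]$. Since $\omega$ is a cocycle, the sum of $\xi$ depends only on the boundary homotopy. That homotopy is determined by the facets of $\tau$, for which there are finitely many possibilities by Lemma 7(i). The claim follows again.

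Thus $\xi+\delta b$ is uniformly bounded for some $b$ vanishing on the boundary. Apply Lemma 7(iii) relative to the boundary to obtain $\operatorname{Sub}\tau$. The last two homotopies are stationary on the boundary, so a reparametrization makes the combined homotopy agree there with the prescribed one. ∎

**Lemma 10.** *Let $X$ be a symmetric complex with $V$ simplices that has an odd map to $S^k$. There are $T=O(V)$ and odd tilings $F_t$ of $\operatorname{sd}^tX$, for $0\le t\le T$, such that:*

- *$F_{t+1}$ is obtained by applying $\operatorname{Sub}$ to the tiles of $F_t$;*
- *each $F_t$ uses at most $V^{O(1)}$ distinct tiles;*
- *the tiles of $F_T$ belong to a finite set that is independent of $X$.*

*Proof.* Start with the tiling of Lemma 8 and iterate Lemma 9. The charges satisfy $c_{t+1}=Uc_t+\xi_t$, where the $\xi_t$ are uniformly bounded cocycles. By (3),

$$|c_t-U^tc_0|\le\sum_{s<t}|U^{t-1-s}\xi_s|=O(1).$$

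The cocycle $U^tc_0$ takes $O(V)$ values, and $c_t$ is integer-valued. Hence $c_t$ also takes $O(V)$ values. A tile has boundedly many $k$-faces, so Lemma 7(i) gives the polynomial bound on distinct tiles.

Since $|c_0|\le2^{O(V)}$, inequality (3) gives $|c_T|=O(1)$ for some $T=O(V)$. Lemma 7(i) gives the last claim. ∎

### 4.3 The bias-free network

**Theorem 2.** *Let $d$ be even, and let $f:\Omega\to[0,1]$ be $L$-Lipschitz with $L\ge2$. If some bias-free activation approximates $f$ within $\varepsilon$, then a bias-free network of size $L^{O(1)}$ does so within $2\varepsilon$. Consequently,*

$$P(n)=2^{\Theta(n)}.$$

*Proof.* Let $N'$ be the given bias-free network, and put

$$g(x)=\max\{0,\ f(x)-\varepsilon,\ f(-x)-\varepsilon\}.$$

This function is even and $L$-Lipschitz. Since $a_{N'}$ is even, $f-\varepsilon\le g\le a_{N'}\le f+\varepsilon$. Also $g\le1-\varepsilon$.

Set $\zeta=\varepsilon/8$. Choose a dyadic cubical grid of side $\Theta(1/L)$ such that $g$ varies by at most $\zeta$ on each cube. Subdivide it barycentrically, ordering vertices by the dimensions of the corresponding grid faces. Let $X$ consist of the closed simplices on which $g>0$ everywhere.

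The network $N'$ has no zero on $X$. Thus $0\notin X$, the complex $X$ is symmetric, and $N'/\|N'\|$ is an odd map on it. It has $V=O(L^m)$ simplices. Take $F_0,\dots,F_T$ from Lemma 10.

Define a function $\gamma$ at all vertices of the triangulation by

$$\gamma(v)=\begin{cases}\sqrt{g(v)/(1-g(v))},&g(v)>\zeta,\\0,&\text{otherwise},\end{cases}$$

and extend it linearly. It is even, bounded and $O(L)$-Lipschitz, and it vanishes on every simplex not in $X$. Put $H=\gamma F_T$ on $X$ and $H=0$ elsewhere. Then $H$ is continuous and odd.

On each simplex, $\|\operatorname{sq}H\|=\gamma^2/(1+\gamma^2)$ lies between its extreme vertex values. Therefore

$$\bigl|\,\|\operatorname{sq}H\|-g\,\bigr|\le2\zeta.\tag{4}$$

The tiles of $F_T$ have a common Lipschitz bound. So $H$ is $O(2^TL)$-Lipschitz on each piece, and hence on the convex set $\Omega$.

We now give a circuit that evaluates $H$ within $\zeta/2$ at a point $y$ with $T+O(\log L)$ binary digits per coordinate.

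1. Find a simplex of the triangulation containing $y$. If it is not in $X$, output zero. Otherwise compute the coordinates $\mathbf t\in\Delta^j$ of $y$ and look up the index of its tile in $F_0$.
2. Repeat $T$ times: find a simplex $(a+\Pi\Delta^j)/2$ containing $\mathbf t$, replace $\mathbf t$ by $\Pi^{-1}(2\mathbf t-a)$, and look up the index of the corresponding tile at the next level.
3. Evaluate the final tile to constant accuracy, and multiply by an approximation of $\gamma(y)$ computed from stored vertex values.

All coordinates are dyadic and have $O(T+\log L)$ digits. Ties between simplices are harmless because the maps agree on common faces. By Lemma 10, every table in step 2 has $V^{O(1)}$ entries, and a table of constant size evaluates the tile in step 3. Since $T=O(V)$, the circuit has $L^{O(1)}$ gates.

The Lipschitz bound on $H$ shows that this circuit satisfies the hypothesis of Lemma 3. We obtain a bias-free network of size $L^{O(1)}$ within $4\zeta$ of $\operatorname{sq}\circ H$. By (4), its activation differs from $f$ by at most $\varepsilon+6\zeta<2\varepsilon$.

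Lemma 1 now gives $P(n)\le2^{O(n)}$, and Theorem 1(a) gives the matching lower bound. ∎

**Corollary.** *Let $d$ be odd. The activation of every removable network of length at most $n$ can be approximated within $2\varepsilon$ by a bias-free network of size $2^{O(n)}$ with output dimension $d+1$.*

*Proof.* Pad the output of a bias-free approximation with a zero coordinate. Apply Lemma 1 and the first statement of Theorem 2, whose proof does not use $m\ge4d$. ∎

## 5 Conclusion

The bias of [2] was introduced to enlarge the class of functions that capsule networks express. We have shown that it also saves parameters on functions that bias-free networks can already approximate. The largest possible saving is exponential for even output dimension. For odd dimension it is at least doubly exponential and, by [3], has no computable bound.

These are worst-case results about uniform approximation on a symmetric domain. They do not address average error or explain the training behaviour observed in [2]. The upper bound counts parameters without bounding their magnitudes, and its exponent depends on the input dimension. The case $d=1$ and the corresponding question for EM-routing are not settled here.

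## References

[1] S. Sabour, N. Frosst, G. Hinton. Dynamic routing between capsules. NeurIPS, 2017.

[2] D. Peer, S. Stabinger, A. Rodríguez-Sánchez. Limitation of capsule networks. arXiv:1905.08744.

[3] M. Bhargava, A. Burungale. A Diophantine definition of $\mathbb Z$ in $\mathbb Q$. arXiv:2611.16130.

[4] J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.

[5] D. Bhattacharyya. The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403.

[6] A. Zweig, J. Bruna. Exponential separations in symmetric neural networks. arXiv:2206.01266.

[7] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, U. Wagner. Extendability of continuous maps is undecidable. arXiv:1302.2370.

[8] L. Vokřínek. Decidability of the extension problem for maps into odd-dimensional spheres. arXiv:1401.3758.

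[9] S. Eilenberg, J. Zilber. Semi-simplicial complexes and singular homology. Ann. of Math. 51, 1950.

[10] G. Chambers, D. Dotterrer, F. Manin, S. Weinberger. Quantitative null-cobordism. J. Amer. Math. Soc. 31, 2018.

[11] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[12] M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. J. Comput. System Sci. 54, 1997.

[13] A. Khovanskii. *Fewnomials*. AMS, 1991.

[14] C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. SIAM J. Comput. 39, 2009.

[15] N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.

[16] A. Gabrielov, N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, Kluwer, 2004.

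[17] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks 6, 1993.

[18] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[19] OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math, 2026.

[20] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[21] J.-P. Serre. Homologie singulière des espaces fibrés. Ann. of Math. 54, 1951.

[22] J.-P. Serre. Groupes d'homotopie et classes de groupes abéliens. Ann. of Math. 58, 1953.

[23] H. Edelsbrunner, D. Grayson. Edgewise subdivision of a simplex. Discrete Comput. Geom. 24, 2000.
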